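# EdgeSDP: How Extreme Components Reveal the Unknown Covariance of a Gaussian Mixture in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster structure is often hidden by correlated noise of unknown shape. The standard model is a mixture of $k$ Gaussians in $\mathbb R^d$ that share an unknown covariance. When every mixing weight is at least $w$, the known computational lower bounds are only quasi-polynomial. Quasi-polynomial algorithms, however, were known only for partial clustering or for special arrangements of well-separated means. We give one for all such mixtures. With $L\asymp\log(1/w)$, it learns the density to error $\varepsilon$ in time $(d/\varepsilon)^{O(L)}e^{O(L^4)}$, with no assumption on separation, on the size of the means, or on the condition number. It also clusters all components at Mahalanobis separation $C\sqrt L$. For uniform weights, this separation has the optimal order and the exponent of $d$ matches the statistical query lower bound. The main step is a semidefinite program that estimates the covariance before any cluster has been identified. Its accuracy rests on a geometric fact: every set of $k$ points has an extreme point that is sharp in all but $O(\log k)$ directions.

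## 1 Introduction

Measurements taken from several populations usually carry nuisance variation that is common to all of them. This variation can be far larger than the differences between the populations. With labels, one estimates the within-class covariance and whitens the data, as in linear discriminant analysis. Without labels the task is circular: the covariance defines the metric in which clusters are visible, and the clusters seem to be needed to estimate the covariance.

**Global moments and their limits.** With arbitrary weights, statistical query (SQ) algorithms need complexity $d^{\Omega(k)}$ for this problem [10]. Buhai and Steurer [5] showed that this kind of hardness depends on exponentially small weights. For well-separated mixtures with polynomially large weights, they compute in quasi-polynomial time a bipartition that separates some pair of components. They obtain a full clustering in special cases, such as collinear means. To our knowledge, quasi-polynomial clustering in general has remained open, as has learning without separation. One obstacle is that moments of order below $k$ do not determine the covariance within any multiplicative factor, even when the weights are balanced (Proposition 3.3).

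**Reading the covariance at the edge.** In any direction, the far tail of the mixture comes from the outermost components, because those components have weight at least $w$. In that tail, almost all the variation along the direction is noise. We introduce `EdgeSDP`, a convex program that examines all these tails at once through localized polynomials. A second-order Stein identity makes its constraints linear in the unknown precision matrix.

**Theoretical guarantees.** The true precision matrix is feasible, and no feasible matrix is much smaller in any direction. This alone is insufficient, since small deficits in many directions could pay for a large excess in one. We show that the deficits are small even when summed over all directions. The feasible matrix of least trace is then accurate in nuclear norm.

Our contributions are the following.

1. An estimator of the shared covariance with small constant relative error in nuclear norm, running in time $d^{O(L)}e^{O(L^4)}$ for arbitrary means (Theorem 4.4).
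2. Density estimation without separation in time $(d/\varepsilon)^{O(L)}e^{O(L^4)}$ (Theorem 4.5).
3. Clustering of all components at separation $C\sqrt L$ in time $d^{O(L)}e^{O(L^4)}$ (Theorem 4.6).

### 1.1 Related work

**Unknown shared covariance.** Besides [5], the closest work is by Anderson, Bafna, Buhai, Kothari and Steurer [1]. They cluster sufficiently separated mixtures from $n=d^{O(\log(1/w))}f(1/w)$ samples in time $n^{O(\log(1/w))}$, with no quasi-polynomial bound on $f$. Their algorithm tolerates outliers, which we do not consider. Isotropic PCA [3] runs in polynomial time under a stronger condition than pairwise separation. Diakonikolas, Kane, Karmalkar, Lee and Pittas [8] prove that SQ algorithms need complexity $d^{\Omega(\log k)}$ to distinguish a uniform mixture with shared covariance from a single Gaussian.

**Spherical and general mixtures.** For identity covariance, separation of order $\sqrt{\log k}$ suffices in quasi-polynomial time [11, 14, 17], and density estimation needs no separation [7, 12, 13]. Algorithms for arbitrary covariances are polynomial only for fixed $k$ [2, 20]. Score matching takes time $d^{\mathrm{poly}(k/\varepsilon)}$ under bounds on the parameters [6].

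**Estimating the noise level.** In one dimension, Lindsay [18] estimates the variance by removing as much Gaussian noise as positivity of a moment matrix allows; see also [25]. Matias [19] uses the growth of the Laplace transform. `EdgeSDP` draws on both ideas. It relies on the integration by parts that underlies Stein's risk estimate [23] and score matching [15].

**Other techniques we use.** Proposition 3.1 combines the moment comparison of [5] with dimension reduction by higher moments, as in [1, 24]. Proposition 3.2 is a variant of sum-of-squares clustering [14, 17] that works with differences of pairs, as in [9]. Local polynomials around rough centers, along a decreasing sequence of noise levels, appear in [6, 13]. Halving a regularizer while maintaining a spectral approximation appears in [16], and recursive splitting along thin directions in [20]. We prove the versions that we need.

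## 2 Shared-Covariance Mixture Model

We observe independent copies of
$$
X=M+G\in\mathbb R^d,\qquad \Pr(M=\mu_i)=w_i\quad(i=1,\dots,k). \tag{2.1}
$$
The means are distinct. They, the weights and $k$ are unknown. We write $P$ for the density of $X$.

**Assumption 2.1 (Shared Gaussian noise).** $G\sim\mathcal N(0,\Sigma)$ is independent of $M$, and $\Sigma\succ0$ is unknown.

**Assumption 2.2 (Minimum weight).** $w_i\ge w$ for all $i$, for a known $w\in(0,1/2]$. In particular, $k\le1/w$.

**On the noise assumption.** The eigenvalues of $\Sigma$ are unrestricted. The model is preserved by invertible affine maps, by projection onto a subspace, by adding independent Gaussian noise, and by keeping a subset of the components.

**On the weight assumption.** Some such condition is needed to avoid the SQ and lattice-based lower bounds of [4, 10].

Both assumptions hold throughout. We put
$$
L=\lceil\log(1/w)\rceil+3,\qquad \rho=315\sqrt L .
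$$
The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Covariance error is measured by the affine-invariant quantity
$$
\operatorname{dist}(\widehat\Sigma,\Sigma)=\big\|\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}-I\big\|_* .
$$
Time counts samples and arithmetic operations on reals. Eigendecompositions and semidefinite programs are charged time polynomial in their size. All implicit constants are absolute.

## 3 What Global Moments Can Recover

Moments of order $O(L)$ provide two kinds of information. First, they locate a subspace that nearly contains the centered means.

**Proposition 3.1 (Dimension reduction).** Suppose $|\mathbb EX|\le1$ and $\operatorname{Cov}X\preceq2I$, and let $\delta,\beta\in(0,1)$. In time $(d/(w\delta))^{O(L)}\mathrm{poly}(1/\beta)$ one can find a subspace $U$ with $\dim U\le1/w$ such that, with probability at least $1-\beta$,
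$$
\operatorname{Var}(v\cdot M)\le\delta^2\quad\text{for every unit }v\perp U .
$$

Second, they locate the means roughly, in any metric that dominates the noise.

**Proposition 3.2 (Rough centers).** Suppose $X$ takes values in $\mathbb R^m$ and $\Sigma\preceq I$. In time $(m/w)^{O(L)}\mathrm{poly}(1/\beta)$ one can find a set $\mathcal C$ such that, with probability at least $1-\beta$, we have $|\mathcal C|\le k$ and every $\mu_i$ is within distance $\rho$ of $\mathcal C$.

To cluster with Proposition 3.2, we need a metric within a constant factor of the one given by $\Sigma$. Low-order moments cannot supply it.

**Proposition 3.3 (Failure of global moments).** For every $k\ge2$ and $K>1$, there are two mixtures on $\mathbb R$ of the form (2.1), with all weights at least $1/(2k)$, whose first $k-1$ moments agree and whose noise variances differ by the factor $K$.

The next section therefore uses test functions that are concentrated near the rough centers.

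## 4 Using the Edge: EdgeSDP and Its Analysis

We first treat a normalized problem and then remove the normalization.

### I. Covariance known within a constant factor

Suppose
$$
X\in\mathbb R^m,\qquad m\le1/w,\qquad \tfrac14I\preceq\Sigma\preceq I, \tag{4.1}
$$
and write $A=\Sigma^{-1}$. For a target accuracy $\zeta\in(0,1)$, set
$$
\lambda^2=10^5L^3/\zeta,\qquad Y=\lceil40\lambda^2\rceil,\qquad t=4Y .
$$
Note that $\rho\le\lambda$.

Compute $\mathcal C$ by Proposition 3.2. Fix a twice continuously differentiable, piecewise polynomial function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $c\in\mathcal C$, let $\mathcal U_c$ consist of the vectors $\pm e_1,\dots,\pm e_m$ and the unit vectors pointing from $c$ to the other centers. Then $|\mathcal U_c|\le3/w$. Define the window
$$
\omega_c(x)=\prod_{u\in\mathcal U_c}\chi\big(u\cdot(x-c)-3\lambda\big).
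$$
It vanishes unless $\|x-c\|_\infty\le4\lambda$.

For a symmetric matrix $B$ and polynomials $p:\mathbb R^m\to\mathbb R^m$ and $q:\mathbb R^m\to\mathbb R$ of degree at most $t+1$, put
$$
Q^c_B(p,q)=\mathbb E\Big[\omega_c\,p^\top Bp+\sum_{a,b}\partial_a\partial_b(\omega_cp_ap_b)-2\operatorname{div}(\omega_cq\,p)+\omega_cq^2\Big],
$$
with all functions evaluated at $X$. This quantity can be estimated from the data.

Conditionally on $M$, Gaussian integration by parts gives
$$
\mathbb E[(AG)_ah(X)]=\mathbb E[\partial_ah(X)],\qquad
\mathbb E\big[((AG)_a(AG)_b-A_{ab})h(X)\big]=\mathbb E[\partial_a\partial_bh(X)]
$$
for compactly supported $h\in C^2$. Hence
$$
Q^c_B(p,q)=\mathbb E\big[\omega_c\,(p^\top AG-q)^2\big]+\mathbb E\big[\omega_c\,p^\top(B-A)p\big]. \tag{4.2}
$$
In particular, $Q_A^c\ge0$.

Let $\theta$ be the coefficient vector of $(p,q)$ in the monomials of $x-c$. Then $Q^c_B=\theta^\top H_c(B)\theta$ for a symmetric matrix $H_c(B)$ that is affine in $B$. Let $\widehat H_c(B)$ be its empirical version on fresh samples. Set $\xi=(\lambda/w)^{-C_1t}$, where $C_1$ is a large constant. `EdgeSDP` returns a solution of
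$$
\min_B\ \operatorname{tr}B\qquad\text{s.t.}\qquad I\preceq B\preceq4I,\qquad \widehat H_c(B)\succeq-\xi I\quad\text{for all }c\in\mathcal C. \tag{4.3}
$$

Two lemmas explain why (4.3) is accurate. The first says that a windowed polynomial can concentrate the mixture on its edge in any direction.

**Lemma 4.1 (Edge weights).** Assume (4.1) and the conclusion of Proposition 3.2. Let $|z|\le\lambda$, and let $\mu_*$ be any mean that maximizes $z\cdot\mu_i$. There are $c\in\mathcal C$ and a polynomial $\varphi$ of degree at most $t$ such that
$$
\mathbb E[\omega_c\varphi^2]\ge\frac w8,\qquad
\mathbb E\big[\omega_c\varphi^2\,(z\cdot(M-\mu_*))^2\big]\le11L^2\,\mathbb E[\omega_c\varphi^2].
$$
The coefficients of $\varphi$ in the monomials of $x-c$ have $\ell_1$-norm at most $(\lambda/w)^{O(t)}$.

The second gives one direction whose edge is narrow in almost every other direction as well.

**Lemma 4.2 (A sharp vertex).** For any points $\mu_1,\dots,\mu_k\in\mathbb R^m$, there are a point $\mu_*$ among them, a vector $z_0$ with $|z_0|^2\le2\log k$, and a subspace $V$ of codimension at most $4\log k$ such that
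$$
z_0\cdot(\mu_i-\mu_*)\le-\tfrac12\,|\Pi_V(\mu_i-\mu_*)|\qquad\text{for all }i .
$$
Here $\Pi_V$ is the orthogonal projection onto $V$.

**Theorem 4.3 (Accuracy of EdgeSDP).** Under (4.1), `EdgeSDP` runs in time $\exp\big(O(\zeta^{-1}L^3\log\frac1{w\zeta})\big)\mathrm{poly}(1/\beta)$. With probability at least $1-\beta$, its output satisfies
$$
\|B-\Sigma^{-1}\|_*\le\zeta,\qquad\text{and hence}\qquad\operatorname{dist}(B^{-1},\Sigma)\le\zeta .
$$

### II. Arbitrary covariance

We reach (4.1) by reducing the dimension and adding enough Gaussian noise to dominate $\Sigma$. We then halve the added noise repeatedly. The estimate at one level supplies the normalization for the next. If a direction of very small noise appears, the mixture has a clean gap in that direction, and we split it there. Appendix A gives the full algorithm.

**Theorem 4.4 (Covariance estimation).** For every $\zeta\in(0,1)$, there is an algorithm running in time
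$$
d^{O(L)}\exp\Big(O\Big(\zeta^{-1}L^3\log\frac1{w\zeta}\Big)\Big)
$$
that returns $\widehat\Sigma$ with $\operatorname{dist}(\widehat\Sigma,\Sigma)\le\zeta$, with probability at least $0.9$.

A constant $\zeta$ suffices for the next two results, so the exponential dependence on $1/\zeta$ does not affect them.

**Theorem 4.5 (Density estimation without separation).** For every $\varepsilon\in(0,1)$, there is an algorithm running in time $(d/\varepsilon)^{O(L)}e^{O(L^4)}$ that returns a function $f$ with $\|f-P\|_1\le\varepsilon$, with probability at least $0.9$. The function $f$ is an explicit sum of Gaussian densities multiplied by polynomials.

The normalized positive part of $f$ is then a density within $\varepsilon$ of $P$ in total variation.

**Theorem 4.6 (Clustering).** Suppose $\Delta:=\min_{i\ne j}|\Sigma^{-1/2}(\mu_i-\mu_j)|\ge24\rho$. There is an algorithm running in time $d^{O(L)}e^{O(L^4)}$ that, with probability at least $0.8$, returns a partition of $\mathbb R^d$ into $k$ cells with the following property. After relabeling, component $i$ gives mass at least $1-e^{-\Delta^2/100}$ to cell $i$, for every $i$.

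For weights $w\ge k^{-O(1)}$, the running times are $(d/\varepsilon)^{O(\log k)}e^{O(\log^4k)}$ and $d^{O(\log k)}e^{O(\log^4k)}$. The exponent of $d$ matches the SQ lower bound of [8]. Separation of order $\sqrt{\log k}$ is needed for accurate clustering even when all parameters are known, as the vertices of a regular simplex show.

## 5 Discussion and Future Work

A lower bound on the weights is enough to make Gaussian mixtures with an unknown shared covariance learnable in quasi-polynomial time. The covariance can be estimated first, even when the components overlap too much to be told apart.

**The role of the minimum weight.** The weight bound is essential in two places. In Proposition 3.1, it prevents the means from imitating Gaussian moments. In Lemma 4.1, it ensures that the outermost components dominate a tail that quasi-polynomially many samples can reach. Lemma 4.2 depends only on the number of components.

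**Limitations and future work.** We do not know whether the factor $e^{O(L^4)}$ can be improved. The density estimate is not a mixture of $k$ Gaussians, and the constants make the algorithm impractical. The method uses rare tail events, so our analysis does not cover a constant fraction of outliers. It also does not cover mixtures in which a few weights are arbitrarily small, for which [8] gives a testing algorithm.

# Appendix

## A The Full Algorithm

The inputs are $w$, $\varepsilon\in(0,1)$ and $\zeta\in(0,1/16]$. With a small absolute constant $c_0$, set
$$
\tau=\frac{c_0w^2\varepsilon\zeta}{d},\qquad \delta=\tau^4,\qquad J=\Big\lceil\log_2\frac2{\zeta w\tau^2}\Big\rceil,\qquad \beta=\frac w{100(J+5)} .
$$
The algorithm builds a binary tree of hyperplane cuts. To sample at a node, it draws from $P$ and keeps the points that reach that node. Every step uses fresh samples and is allowed failure probability $\beta$. The run stops if it exceeds the claimed time bound.

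**Algorithm 1 (one node).**

1. **Whiten.** Use the empirical mean and covariance to change coordinates so that $|\mathbb EX|\le\delta$ and $\|\operatorname{Cov}X-I\|\le\delta$.
2. **Reduce.** Find $U$ by Proposition 3.1. Let $\Pi$ be the orthogonal projection onto $U$.
3. **Lower the noise.** Work in $U$, starting from $S_0=4I$. For $j=0,\dots,J$, apply `EdgeSDP` to
$$
S_j^{-1/2}\big(\Pi X+\mathcal N(0,2^{1-j}I)\big).
$$
From its output $B_j$, set $\widehat\Sigma_j=S_j^{1/2}B_j^{-1}S_j^{1/2}$ and $S_{j+1}=(1+\zeta)\widehat\Sigma_j$.
4. **Split** if $\lambda_{\min}(\widehat\Sigma_J)\le\tau^2$. Let $v$ be a corresponding unit eigenvector. Project $\lceil w^{-1}\log(1/(w\beta))\rceil$ samples onto $v$, and cut at the midpoint of the largest gap between consecutive values. Recurse on both sides.
5. **Otherwise, make a leaf.** Return $\widehat\Sigma=\widehat\Sigma_J\oplus I_{U^\perp}$. Also estimate the density of $\widehat\Sigma_J^{-1/2}\Pi X$ by Lemma C.2, and multiply it by the standard Gaussian density on $U^\perp$.

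Outputs are mapped back to the original coordinates. The covariance estimate is taken from any leaf. The density estimate is the sum of the leaf estimates, weighted by the empirical frequencies of the leaves.

## B Proofs

### B.1 Proof of Proposition 3.1

Let $b=\mathbb EX$, $\Gamma=\operatorname{Cov}X$, $C=\operatorname{Cov}M$ and $s=15L$. Define symmetric tensors $T_j$ by
$$
\sum_{j\ge0}\frac{\langle T_j,z^{\otimes j}\rangle}{j!}
=e^{-z^\top\Gamma z/2}\,\mathbb Ee^{z\cdot(X-b)}
=e^{-z^\top Cz/2}\,\mathbb Ee^{z\cdot(M-b)}. \tag{B.1}
$$

**Step 1: The subspace.** The last expression depends only on the projection of $z$ onto the range of $C$. Flatten $T_1,\dots,T_{2s}$ into matrices with $d$ rows and concatenate them. The resulting matrix $T$ has rank less than $k$.

We have $|\mu_i-b|^2\le2/w$ and $\Sigma\preceq2I$. So the coordinate moments of $X$ of order at most $4s$ are bounded by $(s/w)^{O(s)}$. By the middle expression in (B.1), each entry of $T$ is a polynomial in the moments of order at most $2s$, with local Lipschitz constant $(s/w)^{O(s)}$. By Chebyshev's inequality, plugging in empirical moments gives, within the stated time and failure probability, a matrix $\widehat T$ with
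$$
\|\widehat T-T\|\le\eta:=\frac{\delta^{2s}}{4(16s)^s}.
$$
Let $U$ be spanned by the top $\min(d,\lfloor1/w\rfloor)$ left singular vectors of $\widehat T$. For a unit vector $v\perp U$, Weyl's inequality gives $|v^\top\widehat T|\le\eta$. Hence $|\langle T_j,v^{\otimes j}\rangle|\le2\eta$ for $1\le j\le2s$.

**Step 2: The remaining variance.** Put $R=v\cdot(M-b)$ and $\sigma^2=\mathbb ER^2\le2$. Let $Z\sim\mathcal N(0,1)$. By (B.1),
$$
\mathbb ER^j=\sum_{i=0}^j\binom ji\langle T_i,v^{\otimes i}\rangle\,\mathbb E(\sigma Z)^{j-i}.
$$
Therefore $|\mathbb ER^j-\sigma^j\mathbb EZ^j|\le2\eta(16s)^s=\delta^{2s}/2$ for $j\le2s$.

Suppose $\sigma>\delta$. Then
$$
\mathbb ER^{2L}\le\sigma^{2L}(2L)^L,\qquad \mathbb ER^{2s}\ge\sigma^{2s}(s/e)^s .
$$
Every value of $R$ has probability at least $e^{-L}$, so the first inequality gives $\max R^2\le2eL\sigma^2$. The second then gives $s\le2e^2L<15L$, a contradiction. ∎

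### B.2 Proof of Proposition 3.2

Draw $n=\lceil8((m+4L)^{2L}+w^{-2})/\beta\rceil$ samples $x_j=M_j+G_j$. For polynomials in $v$, write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares.

**Step 1: A good event.** We have $\mathbb E|G|^{4L}\le(m+4L)^{2L}$. By Chebyshev's inequality, the following hold together with probability at least $1-\beta$:

- every component has at least $wn/2$ samples;
- the empirical mean of $G_j^{\otimes L}(G_j^{\otimes L})^\top$ is within $1$ of its expectation in operator norm.

Since $(v^\top\Sigma v)^L\le_{\rm sos}|v|^{2L}$ and $(2L-1)!!+1\le(2L)^L$, we obtain
$$
\frac1n\sum_j(v\cdot G_j)^{2L}\le_{\rm sos}(2L)^L|v|^{2L},\qquad
\frac1{n^2}\sum_{j,l}\big(v\cdot(G_j-G_l)\big)^{2L}\le_{\rm sos}(8L)^L|v|^{2L}. \tag{B.2}
$$
The second bound uses $(a-b)^{2L}\le_{\rm sos}2^{2L-1}(a^{2L}+b^{2L})$, which holds because nonnegative binary forms are sums of squares.

**Step 2: Weighting the pairs.** By semidefinite programming, find $b\in[0,1]^{n\times n}$ with all row sums at least $wn/2$ and
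$$
\frac1{n^2}\sum_{j,l}b_{jl}\big(v\cdot(x_j-x_l)\big)^{2L}\le_{\rm sos}(8L)^L|v|^{2L}.
$$
The choice $b_{jl}=\mathbf 1\{M_j=M_l\}$ is feasible by (B.2). For any feasible $b$ and unit $v$, Minkowski's inequality and (B.2) give
$$
\frac1{n^2}\sum_{j,l}b_{jl}\big(v\cdot(M_j-M_l)\big)^{2L}\le(32L)^L .
$$
Summing over the at most $k^2$ directions between means yields
$$
\frac1{n^2}\sum_{j,l}b_{jl}|M_j-M_l|^{2L}\le k^2(32L)^L. \tag{B.3}
$$

Let $\bar b$ be $b$ with its rows normalized to sum to one, and set $c_j=\sum_l\bar b_{jl}x_l$. Call $j$ *good* if $\sum_l\bar b_{jl}|M_l-M_j|^{2L}\le e^{4L}(32L)^L$. By (B.3), at most $2k^2e^{-4L}n/w\le wn/8$ indices are not good.

Since $\bar b_{jl}\le2/(wn)$, Jensen's inequality and (B.2) give $|\sum_l\bar b_{jl}G_l|\le\sqrt{2eL}$ for every $j$. A good index therefore satisfies
$$
|c_j-M_j|\le e^2\sqrt{32L}+\sqrt{2eL}\le\rho_0:=45\sqrt L .
$$

**Step 3: Pruning.** Call $c_j$ *popular* if $|c_l-c_j|\le2\rho_0$ for at least $wn/4$ indices $l$. Each component has at least $3wn/8$ good indices, so every good index gives a popular point. Conversely, every popular point has a good neighbor and so lies within $3\rho_0$ of a mean.

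Let $\mathcal C$ be a maximal set of popular points with pairwise distances greater than $6\rho_0$. No two of them are within $3\rho_0$ of the same mean, so $|\mathcal C|\le k$. By maximality, every mean is within $7\rho_0=\rho$ of $\mathcal C$. ∎

### B.3 Proof of Proposition 3.3

Let $M$ be uniform on the zeros $x_1,\dots,x_k$ of the Chebyshev polynomial $T_k$. The Lagrange polynomials of these nodes are
$$
\ell_j(x)=\frac1k\Big(1+2\sum_{i=1}^{k-1}T_i(x_j)T_i(x)\Big).
$$
They are bounded by $2$ on $[-1,1]$. Markov's inequality for derivatives gives $|\ell_j^{(2i)}|\le2k^{4i}$ there.

Put $\sigma^2=1/(4k^5)$ and $w_j'=\mathbb E\ell_j(M+\sigma Z)$, with $Z$ an independent standard normal variable. Taylor expansion gives
$$
|w'_j-1/k|\le2\big(e^{\sigma^2k^4/2}-1\big)\le1/(2k).
$$
The $w_j'$ sum to one. Let $M'$ have these weights on the same nodes. By Lagrange interpolation, $M'$ and $M+\sigma Z$ have the same first $k-1$ moments. Adding independent Gaussian noise of variance $\sigma^2/(K-1)$ to both proves the claim. ∎

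### B.4 Proof of Lemma 4.1

Choose $c\in\mathcal C$ with $|c-\mu_*|\le\rho$, and write $\omega=\omega_c$. Define
$$
y=z\cdot(X-\mu_*),\qquad a=-z\cdot(M-\mu_*)\ge0,\qquad \sigma^2=z^\top\Sigma z\le\lambda^2,\qquad \varphi=\sum_{j=0}^t\frac{(y/2)^j}{j!}.
$$
Thus $y=-a+z\cdot G$. As an affine function of $x-c$, the variable $y$ has coefficients of $\ell_1$-norm at most $\lambda(\sqrt m+\rho)$. This gives the bound on the coefficients of $\varphi$.

For $|y|\le Y$, Taylor's theorem and $t=4Y$ give
$$
|\varphi-e^{y/2}|\le e^{Y/2}(e/8)^{4Y}\le\tfrac12e^{y/2}.
$$
Also, $\varphi^2\le e^{|y|}$ everywhere. Hence
$$
\tfrac14e^y\le\varphi^2\le\tfrac94e^y\quad\text{if }|y|\le Y,\qquad\quad
\varphi^2\le e^{2|y|-Y}\quad\text{if }|y|>Y. \tag{B.4}
$$

**Step 1: The total weight.** Condition on $M=\mu_*$. Weighting by $e^{y-\sigma^2/2}$ changes the law of $X$ to that of $\mu_*+\Sigma z+G$. Under the new law,
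$$
u\cdot(X-c)\le2\lambda+u\cdot G\qquad(u\in\mathcal U_c).
$$
So $\omega=1$ except with probability $(3/w)e^{-\lambda^2/2}\le1/4$. Also, $|y|=|\sigma^2+z\cdot G|\le Y$ except with probability $1/4$. By (B.4),
$$
W:=\mathbb E[\omega\varphi^2]\ge\frac w8\,e^{\sigma^2/2}. \tag{B.5}
$$

**Step 2: Distant components.** Fix $i$ and let $r=|\mu_i-\mu_*|$. We have $a\le\lambda r$ on this component, and $\mathbb Ee^{4|z\cdot G|}\le2e^{8\lambda^2}$. Cauchy–Schwarz gives
$$
\mathbb E\big[\omega a^2e^{2|y|}\mid M=\mu_i\big]\le\sqrt2\,\lambda^2r^2e^{2\lambda r+4\lambda^2}\Pr(\omega\ne0\mid M=\mu_i)^{1/2}. \tag{B.6}
$$

*Case 1: $r<14\lambda$.* The right side of (B.6) is at most $280\lambda^4e^{32\lambda^2}$.

*Case 2: $r\ge14\lambda$.* Choose a center $c'$ within $\rho$ of $\mu_i$. Then $c'\ne c$, and the unit vector $u$ from $c$ to $c'$ satisfies $u\cdot(\mu_i-c)\ge r-3\rho$. If $\omega(X)\neq0$, then $u\cdot(X-c)\le4\lambda$, so
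$$
u\cdot G\le7\lambda-r\le-r/2 .
$$
This has probability at most $e^{-r^2/8}$. Now $2\lambda r-r^2/32\le32\lambda^2$ and $r^2e^{-r^2/32}\le12$. So the right side of (B.6) is at most $17\lambda^2e^{36\lambda^2}$.

Together, the two cases give
$$
\mathbb E\big[\omega a^2e^{2|y|}\big]\le e^{37\lambda^2}. \tag{B.7}
$$

**Step 3: Concentration on the edge.** Split $W^{-1}\mathbb E[\omega\varphi^2a^2]$ over three events.

- The event $\{a\le3L\}$ contributes at most $9L^2$.
- On $\{a>3L,\ |y|\le Y\}$, use (B.4), (B.5) and $\mathbb E[e^y\mid M]=e^{-a+\sigma^2/2}$. The contribution is at most
$$
\frac{18}w\sup_{a\ge3L}a^2e^{-a}\le162L^2e^{-2L}\le L^2 .
$$
- On $\{a>3L,\ |y|>Y\}$, use (B.4), (B.5) and (B.7). The contribution is at most $(8/w)e^{37\lambda^2-Y}\le1$.

The sum is at most $11L^2$. ∎

### B.5 Proof of Lemma 4.2

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. The $k$ convex cones
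$$
N_i=\{g:\ g\cdot\mu_i\ge g\cdot\mu_j\text{ for all }j\}
$$
cover $\mathbb R^m$. One of them, say $N_*$ with corresponding point $\mu_*$, has measure at least $1/k$. Let $Z$ have law $\gamma$ conditioned on $N_*$. Write $z_0$ for its mean, $S$ for its covariance, and $s_1,\dots,s_m$ for the eigenvalues of $S$.

**Step 1: The cone is narrow in few directions.** Gaussians maximize entropy for a given covariance. Therefore
$$
\log k\ \ge\ \mathrm{KL}(Z\,\|\,\gamma)\ \ge\ \mathrm{KL}\big(\mathcal N(z_0,S)\,\|\,\gamma\big)
=\frac12|z_0|^2+\frac12\sum_a(s_a-1-\log s_a).
$$
Each term $s_a-1-\log s_a$ is nonnegative, and it exceeds $1/2$ when $s_a<1/4$. So $|z_0|^2\le2\log k$, and at most $4\log k$ eigenvalues are below $1/4$. Let $V$ be spanned by the remaining eigenvectors. Then $S\succeq\Pi_V/4$.

**Step 2: The vertex is sharp.** Let $\nu=\mu_i-\mu_*\ne0$. The variable $-Z\cdot\nu$ is nonnegative. It has a log-concave density, because marginals of log-concave densities are log-concave [22]. By Lemma C.1, its mean is at least its standard deviation:
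$$
-z_0\cdot\nu\ \ge\ (\nu^\top S\nu)^{1/2}\ \ge\ \tfrac12|\Pi_V\nu| . \qquad\blacksquare
$$

### B.6 Proof of Theorem 4.3

Apply Proposition 3.2 with failure probability $\beta/2$, and assume that it succeeds.

**Step 1: Sampling error.** The matrix $H_c(B)$ has at most $(m+1)^{t+2}$ rows. The window is supported in $\|x-c\|_\infty\le4\lambda$, and its derivatives of order at most two are $O(w^{-2})$. Each coefficient of the affine map $B\mapsto H_c(B)$ is therefore the mean of a known function bounded by $(\lambda/w)^{O(t)}$.

By Hoeffding's inequality, $(\lambda/w)^{O(t)}\log(2/\beta)$ samples ensure that, with probability at least $1-\beta/2$,
$$
\|\widehat H_c(B)-H_c(B)\|\le\xi\qquad\text{for all }c\in\mathcal C\text{ and }I\preceq B\preceq4I .
$$
This gives the stated running time. On this event, $A$ is feasible by (4.2). The output $B$ thus satisfies
$$
\operatorname{tr}B\le\operatorname{tr}A,\qquad Q^c_B(p,q)\ge-2\xi|\theta|^2\quad\text{for all }c,p,q. \tag{B.8}
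$$

**Step 2: A matrix inequality for each edge.** Put $D=\Sigma(A-B)\Sigma$. Take $z,\mu_*,c,\varphi$ as in Lemma 4.1, and define
$$
W=\mathbb E[\omega_c\varphi^2],\qquad K_z=W^{-1}\,\mathbb E\big[\omega_c\varphi^2(M-\mu_*)(M-\mu_*)^\top\big].
$$
For a unit vector $v$, use the test polynomials
$$
p(x)=\varphi(x)\,\Sigma v,\qquad q(x)=\varphi(x)\,v\cdot(x-\mu_*).
$$
They depend on unknown parameters, which is allowed because (B.8) holds for all $(p,q)$ simultaneously. We have
$$
p^\top AG-q=-\varphi\;v\cdot(M-\mu_*),
$$
so (4.2) becomes $Q^c_B(p,q)=W\,v^\top(K_z-D)v$.

Here $W\ge w/8$ and $|\theta|\le(\lambda/w)^{O(t)}$, with an implicit constant that does not depend on $C_1$. For $C_1$ large enough, (B.8) and Lemma 4.1 give
$$
D\preceq K_z+\frac w{\lambda^2}I,\qquad z^\top K_zz\le11L^2. \tag{B.9}
$$

**Step 3: Summing over directions.** Taking $z=\lambda v$ in (B.9), for each unit $v$, gives
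$$
\lambda_{\max}(D)\le\frac{11L^2+w}{\lambda^2}. \tag{B.10}
$$

Next take $\mu_*,z_0,V$ from Lemma 4.2, and set $z=\lambda z_0/\sqrt{2L}$. Then $|z|\le\lambda$, the point $\mu_*$ maximizes $z\cdot\mu_i$, and
$$
|\Pi_V(M-\mu_*)|^2\le\frac{8L}{\lambda^2}\big(z\cdot(M-\mu_*)\big)^2 .
$$
By (B.9), $\operatorname{tr}(\Pi_VK_z\Pi_V)\le88L^3/\lambda^2$.

Let $r\le4L$ be the codimension of $V$. Bound the top $r$ eigenvalues of $D$ by (B.10). By Cauchy interlacing and (B.9), the $(r+j)$-th eigenvalue of $D$ is at most $w/\lambda^2$ plus the $j$-th eigenvalue of $K_z$ compressed to $V$. Write $D_+$ for the positive part of $D$. Since $mw\le1$,
$$
\operatorname{tr}D_+\le\frac{44L^3+88L^3+mw}{\lambda^2}\le\frac{133L^3}{\lambda^2}.
$$

**Step 4: Using minimality.** We have $A-B=ADA\preceq AD_+A$ and $\|A\|\le4$. Hence $\operatorname{tr}(A-B)_+\le16\operatorname{tr}D_+$. By (B.8), $\operatorname{tr}(A-B)\ge0$. Therefore
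$$
\|A-B\|_*=2\operatorname{tr}(A-B)_+-\operatorname{tr}(A-B)\le\frac{4256L^3}{\lambda^2}\le\zeta .
$$
Finally, $B^{1/2}\Sigma B^{1/2}$ and $\Sigma^{1/2}B\Sigma^{1/2}$ have the same eigenvalues. So
$$
\operatorname{dist}(B^{-1},\Sigma)=\|\Sigma^{1/2}(B-A)\Sigma^{1/2}\|_*\le\zeta. \qquad\blacksquare
$$

### B.7 Proof of Theorems 4.4 and 4.5

First consider an ideal run of Algorithm 1, in which every cut sends a sample to the side that contains its component mean. Each node then receives exact samples from a sub-mixture satisfying Assumptions 2.1 and 2.2. In Steps 1–3, we assume that the randomized subroutines succeed, and we use the whitened coordinates of the current node.

Whitening needs $\mathrm{poly}(d/(w\delta\beta))$ samples. Indeed, in exactly whitened coordinates $|\mu_i|^2\le1/w$ and $\Sigma\preceq I$. So $\mathbb E|X|^4\le\mathrm{poly}(d/w)$, and Chebyshev's inequality applies.

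**Step 1: Lowering the noise.** Let $\Sigma_U$ be the compression of $\Sigma$ to $U$, and put $\Sigma_j=\Sigma_U+2^{1-j}I$. We claim that $S_j/4\preceq\Sigma_j\preceq S_j$ for every $j$.

This holds for $j=0$ because $\Sigma_U\preceq2I$. If it holds for $j$, then (4.1) is satisfied, and Theorem 4.3 gives $\operatorname{dist}(\widehat\Sigma_j,\Sigma_j)\le\zeta$. It follows that
$$
S_{j+1}\succeq\Sigma_j\succeq\Sigma_{j+1}\succeq\tfrac12\Sigma_j\succeq\frac{1-\zeta}{2(1+\zeta)}S_{j+1}\succeq\tfrac14S_{j+1}.
$$
This proves the claim. In particular, $\operatorname{dist}(\widehat\Sigma_J,\Sigma_J)\le\zeta$.

**Step 2: Splits.** At a split, $v^\top\Sigma v\le2\tau^2$. Hence $\operatorname{Var}(v\cdot M)\ge1-\delta-2\tau^2\ge1/4$. The projected means span an interval of length at least $1$, so two consecutive ones differ by at least $1/k\ge w$.

Call a sample drawn after $v$ was chosen *regular* if $|v\cdot G|\le w/10$. A sample fails to be regular with probability at most
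$$
2\exp\big(-w^2/(400\tau^2)\big). \tag{B.11}
$$
With probability at least $1-\beta$, the samples used to place the cut include every component of the node. If they are regular, their largest gap has length at least $0.8w$. Its midpoint is at distance at least $0.3w$ from every projected mean of the node, and there are means on both sides. So the split is nontrivial, and it routes every regular sample correctly. The tree has fewer than $2k$ nodes.

**Step 3: Leaves.** At a leaf, $\widehat\Sigma_J\succ\tau^2I$. By the choice of $J$,
$$
\operatorname{dist}(\widehat\Sigma_J,\Sigma_U)\le\zeta+\frac{2^{1-J}\dim U}{\tau^2}\le2\zeta\le\frac18. \tag{B.12}
$$
In particular, $\Sigma_U\succeq\tau^2I/2$, and Lemma C.2 applies.

Let $C=\operatorname{Cov}M$ and $\Pi^\perp=I-\Pi$. Proposition 3.1 gives $\|C^{1/2}\Pi^\perp\|\le\delta$. Since $C\preceq2I$ and every weight is at least $w$,
$$
\|C\Pi^\perp\|\le2\delta,\qquad |\Pi^\perp\mu_i|\le2\delta/\sqrt w .
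$$
As $\Sigma=\operatorname{Cov}X-C$, we get $\|(\Sigma-I)\Pi^\perp\|\le3\delta$. Thus $\Sigma'=\Sigma_U\oplus I_{U^\perp}$ satisfies $\|\Sigma-\Sigma'\|\le6\delta$. Together with (B.12), this gives
$$
\operatorname{dist}(\widehat\Sigma,\Sigma)\le2\zeta+6d\delta/\tau^2\le3\zeta. \tag{B.13}
$$

Pinsker's inequality and the formula for Gaussian relative entropy give
$$
\big\|\mathcal N(\mu_i,\Sigma)-\mathcal N(\Pi\mu_i,\Sigma')\big\|_1
=O\Big(\frac{\sqrt d\,\delta}{\tau^2}+\frac\delta{\tau\sqrt w}\Big)\le\varepsilon .
$$
The mixture of the Gaussians $\mathcal N(\Pi\mu_i,\Sigma')$ is the product of the law of $\Pi X$ with $\mathcal N(0,I_{U^\perp})$. By Lemma C.2, the leaf estimate has $L^1$ error at most $2\varepsilon$. Estimating each leaf frequency within $\varepsilon w$ takes polynomially many samples. The total $L^1$ error is then $O(\varepsilon)$.

**Step 4: Cost and failure probability.** Each node has mass at least $w$, so sampling at it costs a factor $O(1/w)$. The total time $T$ satisfies
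$$
\log T=O\Big(L\log\frac1\tau+\zeta^{-1}L^3\log\frac1{w\zeta}\Big).
$$
There are at most $2(J+5)/w$ randomized calls. Their total failure probability is at most $0.02$.

Moreover, $w^2/\tau^2=d^2/(c_0w\varepsilon\zeta)^2$. For $c_0$ small enough, this exceeds any fixed multiple of $\log(T/w)$. By (B.11) and a union bound, with probability at least $0.99$, every sample is regular at every cut that it meets. On that event, the actual and ideal runs coincide.

Theorem 4.4 follows from (B.13), with $\zeta/16$ in place of $\zeta$ and $\varepsilon=1/2$. Theorem 4.5 follows by taking $\zeta=1/16$ and dividing $\varepsilon$ by a constant. ∎

### B.8 Proof of Theorem 4.6

Apply Theorem 4.4 with $\zeta=1/2$, and transform the data by $(2\widehat\Sigma)^{-1/2}$. The noise covariance is now between $I/4$ and $I$. Distinct means are at Euclidean distance at least $\Delta/2\ge12\rho$.

Apply Proposition 3.2 in $\mathbb R^d$ with $\beta=0.1$. No center can be within $\rho$ of two means. So $\mathcal C=\{c_1,\dots,c_k\}$ with $|c_i-\mu_i|\le\rho$. Return the Voronoi partition of $\mathcal C$.

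Let $u$ be the unit vector from $c_i$ to $c_j$. A sample from component $i$ falls in cell $j$ only if
$$
u\cdot G\ge\tfrac12|c_i-c_j|-\rho\ge\Delta/4-2\rho\ge\Delta/6 .
$$
Its probability of misclassification is therefore at most $ke^{-\Delta^2/72}\le e^{-\Delta^2/100}$. ∎

## C Preliminary Lemmas

The first lemma is classical. The second is a standard Hermite series estimator.

**Lemma C.1.** If $R\ge0$ has a log-concave density, then $\operatorname{Var}R\le(\mathbb ER)^2$.

*Proof.* The survival function $\bar F$ is log-concave [22], and $\bar F(0)=1$. Hence $\bar F(a+b)\le\bar F(a)\bar F(b)$ for $a,b\ge0$. Integrating over $a$ and $b$ gives $\mathbb ER^2/2\le(\mathbb ER)^2$. ∎

**Lemma C.2 (Nearly spherical mixtures).** Suppose $X$ takes values in $\mathbb R^m$ with $m\le1/w$, and $\|\Sigma-I\|_F\le1/8$. In time $(1/(w\varepsilon))^{O(L)}\mathrm{poly}(1/\beta)$ one can find a sum $f$ of Gaussian densities multiplied by polynomials such that $\|f-P\|_1\le\varepsilon$, with probability at least $1-\beta$.

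*Proof.* Apply Proposition 3.2 to $X/2$. This gives centers $c_1,\dots,c_N$, with $N\le k$, such that every mean is within $2\rho$ of one of them. Let $\gamma_j$ be the density of $\mathcal N(c_j,I)$, and put
$$
g=\frac1N\sum_j\gamma_j,\qquad \|f\|_g^2=\int f^2/g .
$$
By Cauchy–Schwarz, $\|f\|_1\le\|f\|_g$. Let $h_\alpha$ denote the orthonormal Hermite polynomials.

**Step 1: Approximation.** Write $\Sigma=I+E$. Fix a component $P_i$ and a center $c_j$ for which $\nu=\mu_i-c_j$ has $|\nu|\le2\rho$. Expand
$$
P_i=\gamma_j\sum_\alpha r_{i\alpha}h_\alpha(\cdot-c_j).
$$
The Ornstein–Uhlenbeck operator with correlation $1/2$ maps $\mathcal N(2\nu,I+4E)$ to $\mathcal N(\nu,I+E)$. It multiplies the coefficient of $h_\alpha$ by $2^{-|\alpha|}$. Parseval's identity and a Gaussian integral therefore give
$$
\sum_\alpha4^{|\alpha|}r_{i\alpha}^2
=\det(I-16E^2)^{-1/2}\exp\big(4\nu^\top(I-4E)^{-1}\nu\big)\le2e^{32\rho^2}=:H^2 .
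$$

Consider the functions
$$
f_\theta=\sum_j\sum_{|\alpha|\le s}\theta_{j\alpha}\,\gamma_j\,h_\alpha(\cdot-c_j).
$$
Truncate each expansion at degree $s$ and average with the weights $w_i$. Since $g\ge\gamma_j/N$, this yields $\theta^*$ with
$$
|\theta^*|\le H,\qquad \|f_{\theta^*}-P\|_g\le\sqrt N\,H\,2^{-s}.
$$
The same bound on the coefficients gives $\|P\|_g\le\sqrt NH$. Choose $s=O(L+\log(1/\varepsilon))$ so that the approximation error is at most $\varepsilon/2$. The number of coefficients is at most $N(m+1)^s=(1/(w\varepsilon))^{O(L)}$.

**Step 2: Estimation.** Put $\psi_{j\alpha}=\gamma_jh_\alpha(\cdot-c_j)/g$. Then
$$
\|f_\theta-P\|_g^2=\theta^\top\mathbb E_g[\psi\psi^\top]\theta-2\,\theta\cdot\mathbb E_P\psi+\|P\|_g^2 .
$$
Gaussian hypercontractivity [21] states that $\mathbb Eh^4\le9^s(\mathbb Eh^2)^2$ for polynomials $h$ of degree at most $s$. Hence
$$
\mathbb E_g\psi_{j\alpha}^4\le N^39^s,\qquad
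\mathbb E_P\psi_{j\alpha}^2\le\|P\|_g\big(\mathbb E_g\psi_{j\alpha}^4\big)^{1/2}\le N^2H\,3^s .
$$
Estimate the quadratic term by simulating from $g$, and the linear term from fresh data. By Chebyshev's inequality, the stated number of samples makes the error at most $\varepsilon^2/4$, uniformly over $|\theta|\le H$.

Minimize the empirical convex quadratic over this ball. The minimizer satisfies $\|f_\theta-P\|_g^2\le\varepsilon^2/4+\varepsilon^2/2<\varepsilon^2$. ∎
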